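\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\lD}{\lambda_{\mathbf{D}_n}}
\newcommand{\fD}{f_{\mathbf{D}_n}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Asymptotic Normality of Gaussian Support Vector Machines
Around the True Risk Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hable proved that support vector machines (SVMs) with a smooth loss are asymptotically normal around a regularized population solution, and asked whether the true risk minimizer $f^*$ can serve as the center. This question is answered for the Gaussian kernel $e^{-\gamma|x-x'|^2}$, with fixed or growing $\gamma$, and for a class of convex losses that includes the pinball and the epsilon-insensitive loss. The rescaled error converges locally to a stationary Gaussian field whose spectrum is flat on a convex body. This body is a ball if $\gamma\gg\log n$; otherwise it is determined by an extremal problem on the whole input domain. The result covers H\"older functions of every order, at the minimax rate up to logarithms. For a fixed kernel and $f^*\neq0$ in its Hilbert space, no regularization parameter achieves the rate $\sqrt n$ in that space. Instead, the SVM is pointwise asymptotically normal with rate $\sqrt n\,(\log\log n/\log n)^{d/2}$, and its variance is given by the equilibrium measure of the domain. In Gaussian and logistic regression, this rate and this variance are optimal among all estimators. The regularization parameter may depend on the data.
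\end{abstract}

\section{Introduction}

A supervised learning problem consists of an input $X$, an output $Y$ and a loss function $L$. The object of interest is the function $f^*$ which minimizes the risk $\E L(X,Y,f(X))$. Depending on $L$, this is the regression function, the log-odds or a conditional quantile. Following \cite{SC}, any estimator which solves
\begin{equation}\label{svm}
 \min_{f\in H}\ \frac1n\sum_{i=1}^nL\big(X_i,Y_i,f(X_i)\big)+\lambda\|f\|_H^2
\end{equation}
in a reproducing kernel Hilbert space (RKHS) $H$ is called a support vector machine here. It is denoted by $\fD$ when $\lambda=\lD$ is computed from the sample $\mathbf D_n$.

\cite{Hable} proved that $\sqrt n(\fD-f_{L,P,\lambda_0})$ has a Gaussian limit in $H$ if $L$ is smooth and $\lD=\lambda_0+o_P(n^{-1/2})$ with $\lambda_0>0$. The center $f_{L,P,\lambda_0}$ minimizes the \emph{regularized} risk. Therefore, the confidence sets and bootstrap procedures built on this theorem \citep{HableCS,CH} do not refer to $f^*$. Hable observed that a result for $f^*$ requires assumptions on the distribution, because of the no-free-lunch theorem. He left open whether suitable assumptions make $\sqrt n(\fD-f^*)$ asymptotically normal.

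This article treats the question for the kernel most often used in applications, the Gaussian kernel $k_\gamma(x,x')=e^{-\gamma|x-x'|^2}$ on a domain $\X\subset\R^d$. Suppose first that $\gamma$ is fixed and $f^*\in H\setminus\{0\}$. If the noise does not vanish, then $\sqrt n\|\fD-f^*\|_H$ diverges however $\lambda$ is chosen. But asymptotic normality around $f^*$ does hold pointwise, at a slightly slower rate. For example, least-squares regression on $[-1,1]$ with input density $p$ and $\lambda\asymp1/n$ gives
\[
 \sqrt{\frac{n\log\log n}{\log n}}\,\big(\fD(x)-f^*(x)\big)\ \leadsto\
 \mathcal N\Big(0,\ \frac{\operatorname{Var}(Y|X=x)}{p(x)\,\pi\sqrt{1-x^2}}\Big),\qquad |x|<1 .
\]
There is no asymptotic bias, and the limit does not involve $\gamma$. It does involve the endpoints of the interval, however far they are from $x$. On a general domain, the arcsine density is replaced by the density of the equilibrium measure from pluripotential theory.

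The assumption $f^*\in H$ is restrictive, and learning theory avoids it by letting $\gamma$ grow with $n$; see \cite{ES}. The main theorem therefore allows $\gamma=\gamma_n$ to range from a constant up to almost $n^{2/d}$, where the kernel width reaches the distance between neighboring inputs. It identifies the limit law throughout this range and shows that its nature changes at $\gamma_n\asymp\log n$. In particular, the usual tuning for H\"older functions, changed by a logarithmic factor, gives asymptotic normality around $f^*$ for every order of smoothness and in every dimension. The loss need not be differentiable.

Limit theorems with vanishing regularization are known in other situations. \cite{ShangCheng} and \cite{YBP} treat splines and kernels with uniformly bounded eigenfunctions. \cite{TuoZou} treat the least-squares loss with Sobolev kernels and point out the role of the choice $\lambda\asymp1/n$. \cite{SV} obtain Gaussian couplings in the RKHS norm for the least-squares loss and general kernels; their confidence sets cover $f^*$ under a source condition stronger than $f^*\in H$. In the white noise model, efficient estimation of very smooth functions is studied by \cite{GLT} and, with a periodic Gaussian kernel, by \cite{LinBrown}. None of these results gives the pointwise rate and limit law of a Gaussian SVM on a domain. One obstacle is the asymptotic behavior of the leverage scores. \cite{PBV} determine it for kernels of Sobolev type and conjecture that it is different for the Gaussian kernel. Proposition \ref{prop-kernel} determines it for Gaussian kernels.

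The analogous problem for polynomials concerns Christoffel functions; see \cite{Totik} and \cite{Lubinsky} for one variable and \cite{KL} for several. \cite{Huang} shows that multivariate polynomial spaces have local Paley--Wiener limits and relates these to the equilibrium density. No novelty is claimed here for the polynomial limit. A proof is contained in the appendix because the argument is also needed for $\gamma_n\asymp\log n$, where the problem is no longer a polynomial one.

Section \ref{sec-svm} states the assumptions. Section \ref{sec-main} gives the results and describes the method, and Section \ref{sec-concl} discusses their limits. All proofs are in the appendix.

\section{Support Vector Machines}\label{sec-svm}

Let $\X\subset\R^d$ be the closure of a bounded Lipschitz domain, not necessarily convex, and let $\Y\subset\R$ be closed. The sample $\mathbf D_n$ consists of independent copies $(X_i,Y_i)$, $i\le n$, of an $\X\times\Y$-valued variable $(X,Y)$ with law $P$. The loss $L:\X\times\Y\times\R\to[0,\infty)$ is measurable, and convex in its last argument. Its right derivative and its subdifferential in that argument are $L'$ and $\partial L$. The letters $c,C$ denote positive constants which may change from line to line, $\|\cdot\|_\infty$ is the supremum norm on $\X$, and $\leadsto$ is weak convergence.

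Let $H_\gamma$ be the RKHS of $k_\gamma$, with norm $\|\cdot\|_\gamma$. Its elements are analytic, so the spaces on $\X$ and on $\R^d$ can be identified. The unique solution of (\ref{svm}) in $H=H_{\gamma_n}$ is $f_{n,\lambda}$, and $\fD=f_{n,\lD}$. A function $f$ equals $f_{n,\lambda}$ if and only if there are $\zeta_i\in\partial L(X_i,Y_i,f(X_i))$ with
\begin{equation}\label{kkt}
 \frac1n\sum_{i=1}^n\zeta_ih(X_i)+2\lambda\langle f,h\rangle_{\gamma_n}=0
 \qquad\forall\,h\in H_{\gamma_n}.
\end{equation}
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $X$ has a continuous Lebesgue density $p>0$ on $\X$.
\item[(A2)] There is a continuous $f^*:\X\to\R$ such that $\varepsilon=L'(X,Y,f^*(X))$ satisfies $\E[\varepsilon|X=x]=0$ and $\E[e^{c|\varepsilon|}|X=x]\le C$ for all $x$. The function $\sigma^2(x)=\E[\varepsilon^2|X=x]$ is continuous and positive.
\item[(A3)] There are $t_0>0$ and a continuous $w>0$ such that the increments $\Delta_t=L'(X,Y,f^*(X)+t)-\varepsilon$ satisfy
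\[
 |\Delta_t|\le C,\qquad \big|\E[\Delta_t|X=x]-w(x)t\big|\le Ct^2
 \qquad(x\in\X,\ |t|\le t_0).
\]
\end{itemize}
By convexity, $f^*(x)$ minimizes the conditional risk at $x$. Assumption (A3) asks for smoothness of this conditional risk, not of the loss. Put
\[
 v(x)=\frac{\sigma^2(x)}{w(x)^2\,p(x)} .
\]
The sequence $\gamma_n$ is deterministic, and $\lD>0$ is a measurable function of the sample. It is assumed that, for some $a\ge1$ and all large $n$,
\begin{equation}\label{tuning}
 c\le\gamma_n^{d/2}\le n^{1-c},\qquad \lD\le\frac Cn,\qquad
 \frac{\log\lD}{\log n}\longrightarrow-a\quad\text{in probability}.
\end{equation}
Software usually works with the cost parameter $1/(2n\lambda)$. Any rule which picks the cost from a fixed finite grid, such as cross-validation, satisfies the conditions on $\lD$ with $a=1$. So does any rule with values in $[c,n^{o(1)}]$.

\section{Asymptotic Normality}\label{sec-main}

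\subsection{Main Results}

Put $\ell_n=\log(n^a\gamma_n^{-d/2})$, which is of order $\log n$. Assume that
\[
 \ell_n/\gamma_n\longrightarrow\tau\in[0,\infty];
\]
this always holds along a subsequence. The SVM will turn out to fluctuate on the spatial scale $1/m_n$, where
\begin{equation}\label{scale}
 m_n=\sqrt{\gamma_n\ell_n}\quad\text{if }\tau<\infty,\qquad
 m_n=\frac{\ell_n}{\log(\ell_n/\gamma_n)}\quad\text{if }\tau=\infty .
\end{equation}
For $t>0$, let $\A_\infty(t)$ be the set of complex polynomials of degree at most $t$. For $0<\tau<\infty$, let $\A_\tau(t)$ be the set of complex-valued $q\in H_{t/\sqrt\tau}$ with $\|q\|^2_{t/\sqrt\tau}\le e^{t\sqrt\tau}$. For an interior point $x_0$ of $\X$ and $0<\tau\le\infty$, let $\Gamma_\tau(x_0)$ be the closure of the set of all $\xi\in\R^d$ for which there are $t>0$ and $q\in\A_\tau(t)$ with
\begin{equation}\label{peak}
 q(x_0)=1=\|q\|_\infty\qquad\text{and}\qquad\nabla q(x_0)=it\xi .
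\end{equation}
Thus $\Gamma_\tau(x_0)$ consists of the frequencies with which a function of limited complexity can oscillate at $x_0$ while being no larger anywhere else on $\X$. Finally, put $\Gamma_0(x_0)=\{\xi:|\xi|\le2\}$.

\begin{theorem}\label{thm-main}
In the above setting, assume one of the following conditions.
\begin{itemize}
\item[\textup{(S1)}] There are deterministic $g_n\in H_{\gamma_n}$ with $n\|f^*-g_n\|_\infty^2\to0$ and $n\lD\|g_n\|^2_{\gamma_n}\le C$.
\item[\textup{(S2)}] For some $s>0$, the function $f^*$ is the restriction of a function in the H\"older space $C^s(\R^d)$, and $\gamma_n^{s+d/2}\ge n(\log n)^{2d+1}$.
\end{itemize}
Let $x_0$ be an interior point of $\X$. Then $\Gamma_\tau(x_0)$ is a compact, convex and symmetric neighborhood of $0$. The finite-dimensional distributions of
\[
 z\ \mapsto\ \sqrt{\frac n{m_n^d}}\ \big(\fD-f^*\big)\Big(x_0+\frac z{m_n}\Big),\qquad z\in\R^d,
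\]
converge to those of a zero-mean Gaussian field $\mathbb H$ with
\[
 \E\,\mathbb H(z)\mathbb H(z')=\frac{v(x_0)}{(2\pi)^d}\int_{\Gamma_\tau(x_0)}e^{i\xi\cdot(z-z')}\,d\xi .
\]
The convergence holds jointly at finitely many distinct interior points, with independent limits. Moreover, $\|\fD-f^*\|_\infty\le(\gamma_n^{d/2}/n)^{1/2}(\log n)^C$ with probability tending to one.
\end{theorem}

For a fixed kernel, the variance has a classical description. The \emph{equilibrium measure} of $\X$ is the complex Monge--Amp\`ere measure of the Siciak extremal function of $\X\subset\C^d$, normalized to have mass one. For $[-1,1]^d$, its density is $\prod_j\pi^{-1}(1-x_j^2)^{-1/2}$. For the unit ball, its density is proportional to $(1-|x|^2)^{-1/2}$.

\begin{theorem}\label{thm-fixed}
Let $\gamma_n=\gamma$ be fixed and $f^*\in H_\gamma$. Then, at every interior point $x_0$,
\[
 \sqrt n\Big(\frac{\log\log n}{a\log n}\Big)^{d/2}\big(\fD(x_0)-f^*(x_0)\big)\ \leadsto\ \mathcal N(0,V),
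 \qquad V=\frac{v(x_0)\,\rho(x_0)}{d!},
\]
where $\rho$ is the continuous density of the equilibrium measure on the interior of $\X$.
\end{theorem}

The last theorem shows that neither a better choice of $\lambda$ nor another estimator removes the loss against $\sqrt n$. Its part (b) concerns two models $(P_f)_{f\in H_\gamma}$ with a fixed input density $p$. The first is regression, $Y=f(X)$ plus independent centered Gaussian noise of fixed variance, with the least-squares loss. The second is classification, $P_f(Y=1|X)=1/(1+e^{-f(X)})$, with the logistic loss.

\begin{theorem}\label{thm-opt}
Let $\gamma_n=\gamma$ be fixed and $f^*\in H_\gamma$.
\begin{itemize}
\item[\textup{(a)}] If $f^*\ne0$, then $\sqrt n\,\inf_{\lambda>0}\|f_{n,\lambda}-f^*\|_\gamma\to\infty$ in probability.
\item[\textup{(b)}] In either model, let $x_0$ be an interior point, let $V$ be the variance in Theorem \ref{thm-fixed} under $P_{f^*}$, and put $r_n=\sqrt n(\log\log n/\log n)^{d/2}$. For all estimators $T_n$ and all $u>0$,
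\[
 \lim_{r\downarrow0}\,\liminf_{n\to\infty}\sup_{\|f-f^*\|_\gamma\le r}
 P_f^n\big(r_n|T_n-f(x_0)|>u\big)\ \ge\ \Pr\big(|\mathcal N(0,V)|>u\big).
\]
For $T_n=f_{n,1/n}(x_0)$, equality holds, also with $\limsup$ in place of $\liminf$.
\end{itemize}
\end{theorem}

\begin{example}[Loss functions]
For the least-squares loss with subexponential noise, $\sigma^2/w^2=\operatorname{Var}(Y|X=\cdot)$. For the logistic loss, $\sigma^2/w^2=1/(\pi_1(1-\pi_1))$, where $\pi_1(x)=P(Y=1|X=x)$. Now let $Y$ have a bounded, jointly continuous and positive conditional density $\varphi(y|x)$ which is Lipschitz in $y$ uniformly in $x$. For the pinball loss at level $\alpha$, one has $\sigma^2=\alpha(1-\alpha)$ and $w(x)=\varphi(f^*(x)|x)$. For the $\epsilon$-insensitive loss, one has $\sigma^2(x)=P(|Y-f^*(x)|>\epsilon\,|\,X=x)$ and $w(x)=\varphi(f^*(x)-\epsilon|x)+\varphi(f^*(x)+\epsilon|x)$.
\end{example}

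\begin{example}[H\"older functions]
For $f^*\in C^s$, take $\lambda=1/n$ and $\gamma_n=(n\log^{2d+1}n)^{2/(2s+d)}$. Apart from the logarithm, this is the tuning of \cite{ES}. Then (S2) holds, $\tau=0$, and $\fD(x_0)-f^*(x_0)$ is asymptotically normal with mean zero and variance
\[
 \frac{v(x_0)\vol\{|\xi|\le1\}}{\pi^d\,n}\Big(\frac{2s}{2s+d}\,\gamma_n\log n\Big)^{d/2}.
\]
Up to logarithms, this is the minimax order $n^{-2s/(2s+d)}$.
\end{example}

\begin{example}[Analytic functions]
Let $f^*$ extend to $\R^d$ with Fourier transform satisfying $\int|\widehat{f^*}|^2e^{2b|\xi|}d\xi<\infty$ for some $b>0$. Take $\gamma_n=\beta\log n$ with $\beta\ge1/(8b^2)$, and $\lambda=n^{-1}(\log n)^{-d/2}$. Let $g_n$ keep the frequencies $|\xi|\le b^{-1}\log n$ of $f^*$. Then $\|f^*-g_n\|_\infty\le n^{-1+o(1)}$, and (\ref{fourier}) below gives $\|g_n\|^2_{\gamma_n}\le C\gamma_n^{d/2}$. Hence (S1) holds with $\tau=1/\beta$, and the rate is $\sqrt n(\log n)^{-d/2}$.
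\end{example}

\subsection{Supplements and Sketch of the Proof}

The functional delta-method is not available here. It gives limits at rate $\sqrt n$, and it inverts an operator whose condition number is now of order $1/\lambda$. Instead, let $\mu$ be the measure on $\X$ with density $\omega=wp/2$. Let $K_\lambda$ be the reproducing kernel of $H_\gamma$ for the squared norm $\|f\|_\mu^2+\lambda\|f\|_\gamma^2$, where $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. This is an equivalent kernel in the sense of \cite{Silverman}. With $\varepsilon_i=L'(X_i,Y_i,f^*(X_i))$, define
\begin{equation}\label{defs}
 S_\lambda f=\int K_\lambda(\cdot,x)f(x)\,\mu(dx),\quad
 b_\lambda=S_\lambda f^*-f^*,\quad
 U_\lambda=-\frac1{2n}\sum_{i=1}^n\varepsilon_iK_\lambda(\cdot,X_i).
\end{equation}
The proof has four steps.
\begin{enumerate}
\item The local limit of $K_\lambda$ is computed. As in \cite{Lubinsky}, rescaled functions form a normal family. Every frequency of a limit function is shown to produce a function as in (\ref{peak}). Conversely, powers of such functions produce all frequencies in $\Gamma_\tau(x_0)$. For polynomials, the link between extremal gradients and the equilibrium measure goes back to \cite{Baran}.
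\item The kernel $K_\lambda(x,x')$ is shown to be negligible for $|x-x'|\ge\gamma^{-1/2}\log^2n$. This uses the exponential conjugation of \cite{CT} and needs no bounds on eigenfunctions.
\item A fixed point argument gives $f_{n,\lambda}-f^*\approx b_\lambda+U_\lambda$ uniformly on $\X$ and in $\lambda$. By Step 2, only the entropy of the RKHS on small balls enters, and this is a power of $\log n$.
\item The bias $b_\lambda$ is negligible, and a maximal inequality shows that $U_\lambda$ is insensitive to the data-driven choice of $\lambda$.
\end{enumerate}

\begin{remark}[The intermediate regime]
The bodies $\Gamma_\tau$ connect the two extreme cases:
\[
 \lim_{\tau\to0}\vol\Gamma_\tau(x_0)=\vol\Gamma_0(x_0),\qquad
 \lim_{\tau\to\infty}\Big(\frac{\log\tau}{\sqrt\tau}\Big)^d\vol\Gamma_\tau(x_0)=\vol\Gamma_\infty(x_0).
\]
To see this, let $\tau_j\to0$ or $\tau_j\to\infty$. Choose $\gamma_j$ so large that $\ell_j=\tau_j\gamma_j\ge j$ and that $K_\lambda(x_0,x_0)$ is within a factor $1+1/j$ of its asymptotic value for $\tau_j$ in Proposition \ref{prop-kernel}. Then apply that proposition to the sequence $(\gamma_j,\ell_j)$.
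\end{remark}

\section{Conclusions}\label{sec-concl}

Gaussian SVMs are asymptotically normal around the function they are meant to estimate, with a regularization parameter of the size used in practice. For narrow kernels, the variance at a point depends only on the distribution near that point. For fixed kernels, it depends on the shape of the whole domain, and the SVM is locally asymptotically minimax in the two standard likelihood models. If the domain is known, any consistent estimate of $v(x_0)$ yields asymptotic confidence intervals for $f^*(x_0)$.

The results have limits. The hinge loss violates (A3). Boundary points are covered by the uniform error bound but not by the limit law. The sequence $\gamma_n$ is not adapted to unknown smoothness. Finally, $m_n$ grows very slowly for a fixed kernel, so the constant in Theorem \ref{thm-fixed} should not be expected to be accurate in moderate samples. The proof shows that one may equally well standardize by the exact standard deviation of $U_\lambda(x_0)$.

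\section{Appendix: Proof of the Main Results}

\subsection{Preparations}

Translate $\X$ so that $x_0=0$, and put $D=1+\operatorname{diam}\X$. Closed balls are denoted by $\B(x,r)$, and $\X^\eta$ is the closed $\eta$-neighborhood of $\X$ in $\R^d$. The index $n$ is dropped from $\gamma,\ell,m$. Up to the end of Subsection \ref{sub-limit}, functions may be complex-valued.

The following descriptions of $H_\gamma$ are standard; see \citet[Section 4.4]{SC} for the second. With $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$,
\begin{align}
 \|f\|_\gamma^2&=(2\pi)^{-d}(\gamma/\pi)^{d/2}\int|\hat f(\xi)|^2e^{|\xi|^2/(4\gamma)}\,d\xi,\label{fourier}\\
 \Big\|e^{-\gamma|x|^2}\sum_\alpha c_\alpha x^\alpha\Big\|_\gamma^2&=\sum_\alpha\alpha!\,(2\gamma)^{-|\alpha|}|c_\alpha|^2.\label{series}
\end{align}
In particular, the norm is invariant under real translations. Since $k_sk_t=k_{s+t}$, the product theorem of \cite{Aronszajn} gives
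\begin{equation}\label{product}
 \|fg\|_{s+t}\le\|f\|_s\|g\|_t .
\end{equation}
Every $f\in H_\gamma$ is entire, and $|f(z)|\le\|f\|_\gamma e^{2\gamma|\operatorname{Im}z|^2}$ by the reproducing property. Let $T_\nu f$ be its Taylor polynomial of degree $\nu$ at a real point $x$. Cauchy's estimate on discs of radius $\sqrt{\nu/\gamma}$ in complex lines through $x$ yields
\begin{equation}\label{taylor}
 |f(z)-T_\nu f(z)|\le\|f\|_\gamma\Big(\frac{e^4\gamma r^2}{\nu}\Big)^{\nu/2}
 \qquad(z\in\C^d,\ |z-x|\le r,\ \nu\ge4\gamma r^2).
\end{equation}
The definition of $K_\lambda$ means that
\begin{equation}\label{repro}
 f(x)=S_\lambda f(x)+\lambda\langle f,K_\lambda(\cdot,x)\rangle_\gamma\qquad(f\in H_\gamma).
\end{equation}
Hence $K_\lambda(x,x)=\|K_\lambda(\cdot,x)\|_\mu^2+\lambda\|K_\lambda(\cdot,x)\|_\gamma^2$. For $f\in L_2(\mu)$ and $h\in H_\gamma$, it also gives
\begin{equation}\label{adjoint}
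 \langle S_\lambda f,h\rangle_\mu+\lambda\langle S_\lambda f,h\rangle_\gamma=\langle f,h\rangle_\mu,
 \qquad\text{and so}\qquad\lambda\|S_\lambda f\|_\gamma^2\le\|f\|_\mu^2 .
\end{equation}

\begin{lemma}\label{lem-poly}
There is an $r_0>0$ with $\B(0,2r_0)\subset\X$ such that every polynomial $q$ of degree at most $\nu$, $\nu\ge1$, satisfies:
\begin{itemize}
\item[\textup{(a)}] $|q(x)|\le C\nu^dr^{-d/2}\|q1_{\B(x,r)}\|_\mu$ for $x\in\X$ and $0<r\le1$;
\item[\textup{(b)}] $\sup_{\X^\eta}|q|\le e^{C\nu\sqrt\eta}\|q\|_\infty$ for $0<\eta\le1$;
\item[\textup{(c)}] $|q(z)|\le C\nu^{d/2}e^{C\nu|\operatorname{Im}z|}\|q\|_\mu$ for $z\in\C^d$ with $|z|\le2r_0$;
\item[\textup{(d)}] $\|e^{-s|\cdot|^2}q\|_s^2\le e^{C\nu}\max(1,\nu/s)^\nu\|q\|_\infty^2$ for $s>0$.
\end{itemize}
\end{lemma}
\begin{proof}
By the cone property of Lipschitz domains, $x$ lies in a parallelepiped contained in $\X\cap\B(x,r)$ and congruent to $r$ times a fixed one. Expand $q$ there in products of Legendre polynomials $P_j$. Since $\sum_{j\le\nu}(2j+1)P_j^2\le(\nu+1)^2$ on $[-1,1]$, part (a) follows. On $[-\frac12,\frac12]$, this sum is at most $C\nu$. Thus $|q|\le C\nu^{d/2}\|q\|_\mu$ on a real cube around $0$.

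In one variable, Bernstein's growth estimate states that $|q(z)|\le|z+\sqrt{z^2-1}|^\nu\sup_{[-1,1]}|q|$. Applied in each coordinate of the parallelepipeds and of the cube, it gives (b) and (c). It also gives $|q|\le e^{C\nu}\|q\|_\infty$ on the unit torus of $\C^d$. Hence the coefficients of $q$ satisfy $\sum|c_\alpha|^2\le e^{C\nu}\|q\|_\infty^2$. Now (d) follows from (\ref{series}) and $\alpha!\le\nu^{|\alpha|}$.
\end{proof}

A family of concentrated polynomials will be needed. For $0<\theta<1$, let $j$ be the smallest odd integer with $j\ge\theta Dm$. Put
\[
 N(x)=\prod_{l=1}^d\frac{\sin(j\arcsin(x_l/D))}{jx_l/D},\qquad
 \psi_\theta(z)=\prod_{l=1}^d\frac{\sin\theta z_l}{\theta z_l}.
\]
For large $m$, this $N$ is a polynomial of degree at most $C\theta m$. As $m\to\infty$, $N(z/m)\to\psi_\theta(z)$ locally uniformly on $\C^d$. Furthermore,
\begin{equation}\label{needle}
 |N(z/m)|\le\Psi_\theta(z):=\prod_{l=1}^d\min\big(1,|\theta z_l|^{-1}\big)\qquad(z\in m\X^1).
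\end{equation}
The function $\Psi_\theta$ is square-integrable and vanishes at infinity. The function $\psi_\theta(z)$ is the average of $e^{i\xi\cdot z}$ over $\xi\in[-\theta,\theta]^d$. In expressions of the form $C\theta$, the constant never depends on $\theta$.

Finally, $\Gamma:=\Gamma_\tau(0)$ is a convex symmetric neighborhood of $0$. This is clear for $\tau=0$. For $\tau>0$, we have $\A_\tau(t_1)\A_\tau(t_2)\subset\A_\tau(t_1+t_2)$, by (\ref{product}) if $\tau<\infty$. If $(q_1,t_1,\xi_1)$ and $(q_2,t_2,\xi_2)$ satisfy (\ref{peak}), then $q_1^jq_2^l$ shows that $(jt_1\xi_1+lt_2\xi_2)/(jt_1+lt_2)\in\Gamma$. This proves convexity. Complex conjugation gives symmetry. A neighborhood of $0$ is obtained from $q(x)=1+iu\cdot x-(u\cdot x)^2$ if $\tau=\infty$ and from $q(x)=e^{-|x|^2+iu\cdot x}$ if $\tau<\infty$, with small $u\in\R^d$.

\subsection{The Local Limit of the Equivalent Kernel}\label{sub-limit}

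In this subsection, $(\gamma,\lambda)$ is any deterministic sequence such that $\gamma\ge c$,
\[
 \ell:=\log\big(\lambda^{-1}\gamma^{-d/2}\big)\to\infty\qquad\text{and}\qquad\ell/\gamma\to\tau .
\]
The sequence $m$ is asymptotically equivalent to the expression in (\ref{scale}). In all cases $\gamma/m^2\to0$. If $0<\tau<\infty$, then $\gamma\sim m/\sqrt\tau$ and $\ell\sim m\sqrt\tau$. If $\tau=\infty$, then
\begin{equation}\label{regime}
 \gamma=o(m),\qquad m=o(\ell),\qquad m\log(m/\gamma)\sim\ell .
\end{equation}

\begin{lemma}\label{lem-compact}
Let $\|f_n\|_\mu^2+\lambda\|f_n\|_\gamma^2=O(m^{-d})$. Then a subsequence of $F_n=f_n(\cdot/m)$ converges locally uniformly on $\R^d$ to some $F\in L_2(\R^d)$ with $\operatorname{supp}\hat F\subset\Gamma$.
\end{lemma}
\begin{proof}
\textit{Part 1: The case $\tau=0$.}
By (\ref{fourier}), $\int_{\R^d}|f_n|^2\le Ce^\ell m^{-d}$. Put $s=\ell/r_0^2=o(\gamma)$ and $G_n(z)=F_n(z)e^{-s|z|^2/m^2}$. The Gaussian factor tends to one locally uniformly, and it is at most $e^{-\ell}$ outside $m\X$. Hence $G_n$ is bounded in $L_2(\R^d)$. By (\ref{product}), $\|f_ne^{-s|\cdot|^2}\|_{\gamma+s}\le\|f_n\|_\gamma$. Therefore (\ref{fourier}) gives
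\[
 \int|\hat G_n(\xi)|^2\exp\Big(\frac{m^2|\xi|^2}{4(\gamma+s)}-\ell\Big)\,d\xi\le C,
 \qquad\text{where}\quad\frac{m^2}{\gamma+s}\sim\ell .
\]
Thus $G_n$ is bounded in every Sobolev space, and $\hat G_n\to0$ in $L_2$ outside every centered ball of radius larger than $2$. The assertion follows from weak compactness and the Arzel\`a--Ascoli theorem.

\textit{Part 2: Convergence for $\tau>0$.}
We have $\|f_n\|_\gamma^2\le Ce^\ell$. By (\ref{taylor}), the Taylor polynomial of $f_n$ at $0$ of degree $\lceil Am\rceil$ eventually differs from $f_n$ by at most $e^{-m}$ on the complex ball of radius $D$. This holds for a large constant $A$ if $\tau<\infty$, and for every $A>1$ if $\tau=\infty$, by (\ref{regime}). Lemma \ref{lem-poly}(c) now gives
\begin{equation}\label{local}
 |F_n(z)|\le Ce^{C|\operatorname{Im}z|}\qquad(z\in\C^d,\ |z|\le2r_0m).
\end{equation}
By Lemma \ref{lem-poly}(a) and (b), for every $\beta>0$ there is an $\eta\in(0,\frac12)$ with
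\begin{equation}\label{global}
 \sup_{\X^{2\eta}}|f_n|\le e^{\beta m}\qquad\text{for large }n .
\end{equation}
By (\ref{local}) and Montel's theorem, a subsequence of $F_n$ converges locally uniformly on $\C^d$. Its limit $F$ is bounded on $\R^d$, and it is square-integrable by Fatou's lemma.

\textit{Part 3: The spectrum for $\tau>0$.}
Let $\xi\in\operatorname{supp}\hat F$ and $0<\theta<1$. If $\tau=\infty$, replace $f_n$ by its Taylor polynomial with $A=1+\theta$; this preserves $F$, (\ref{local}) and (\ref{global}). Choose a Schwartz function $\phi$ with $\hat\phi(\xi)\ne0$ and $\operatorname{supp}\hat\phi\subset\xi+[-\theta,\theta]^d$. Then $F*\phi\ne0$. Define
\[
 g_n(x)=N(x)E_n(x)\int_{|u|\le\sqrt m}f_n(x-u/m)\,\phi(u)\,du ,
\]
where $E_n(x)=e^{-\theta m|x|^2}$ if $\tau<\infty$ and $E_n(x)=(1-|x|^2/D^2)^{\lceil\theta m\rceil}$ if $\tau=\infty$. By (\ref{local}) and dominated convergence, the entire functions $G_n=g_n(\cdot/m)$ converge locally uniformly on $\C^d$ to $G=\psi_\theta\cdot(F*\phi)\ne0$.

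Use (\ref{local}) for $|x|\le r_0$, and (\ref{global}) with $\beta=\theta r_0^2/D^2$ for $|x|>r_0$. Together with (\ref{needle}), this bounds $|G_n|$ on $m\X^\eta$ by a fixed multiple of $\Psi_\theta$. Hence maximizers $z_n$ of $|G_n|$ on $m\X^\eta$ stay bounded. Along a subsequence, they converge to a maximizer $z_*$ of $|G|$ on $\R^d$. For large $n$, the function
\[
 q_n(x)=g_n(x+z_n/m)\big/g_n(z_n/m)
\]
satisfies $q_n(0)=1=\|q_n\|_\infty$. Since $0$ is an interior point, $\nabla q_n(0)=im\xi_n$ with real $\xi_n$. Moreover, $i\xi_n\to\nabla G(z_*)/G(z_*)$. The spectrum of $e^{-i\xi\cdot z}G(z)$ lies in $[-2\theta,2\theta]^d$. By Bernstein's inequality for band-limited functions, its partial derivatives are bounded by $2\theta|G(z_*)|$. Therefore $|\lim\xi_n-\xi|\le2\theta\sqrt d$.

If $\tau=\infty$, then $q_n\in\A_\infty((1+C\theta)m)$. If $\tau<\infty$, then Lemma \ref{lem-poly}(d) gives $\|NE_n\|^2_{\theta m}\le e^{C\theta m}$. Translation invariance and (\ref{product}) then give $\|q_n\|^2_{\gamma+\theta m}=O(e^{\ell+C\theta m})$. Put $t=(1+C'\theta)m$ with $C'$ large, and multiply $q_n$ by $e^{-s|x|^2}$ with $s=t/\sqrt\tau-\gamma-\theta m>0$. The product lies in $\A_\tau(t)$ for large $n$, and it has the same maximum and the same gradient at $0$. In both cases, $\xi_n/(1+C\theta)\in\Gamma$ for large $n$. Letting $n\to\infty$ and then $\theta\to0$ gives $\xi\in\Gamma$.
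\end{proof}

\begin{lemma}\label{lem-test}
For $0<\beta<1$ there is a $\theta_0>0$ with the following property. For all $\theta<\theta_0$ and all $\xi$ in a dense subset of $(1-\beta)\Gamma$, there are $h_n\in H_\gamma$ such that
\[
 h_n(z/m)\to e^{i\xi\cdot z}\psi_\theta(z)\ \text{ on }\R^d,\quad
 |h_n(\cdot/m)|\le\Psi_\theta\ \text{ on }m\X,\quad
 m^d\lambda\|h_n\|_\gamma^2\to0 .
\]
\end{lemma}
\begin{proof}
If $\tau=0$, take $h_n(x)=e^{im\xi\cdot x}\psi_\theta(mx)$ with $\theta\sqrt d\le\beta$. Its spectrum lies in $\B(0,(2-\beta)m)$. By (\ref{fourier}), $m^d\lambda\|h_n\|_\gamma^2=O\big(\exp((2-\beta)^2m^2/(4\gamma)-\ell)\big)\to0$.

If $\tau>0$, let $(q,t,\xi_0)$ satisfy (\ref{peak}), and put $\xi=(1-\beta)\xi_0$ and $j=\lfloor(1-\beta)m/t\rfloor$. Then $q(z/m)^j\to e^{i\xi\cdot z}$. Define
\[
 h_n=q^jN\,e^{-s|\cdot|^2},
\]
with $s=\gamma-jt/\sqrt\tau\sim\beta\gamma$ if $\tau<\infty$, and $s=\gamma$ if $\tau=\infty$. The first two assertions follow from (\ref{needle}) and $s/m^2\to0$.

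For $\tau<\infty$ and $\theta$ small in terms of $\beta$, inequality (\ref{product}) and Lemma \ref{lem-poly}(d) give $\log\|h_n\|_\gamma^2\le jt\sqrt\tau+C\theta m\le(1-\beta/2)\ell$ eventually. For $\tau=\infty$ and $\theta$ small in terms of $\beta$, the polynomial $q^jN$ has degree at most $(1-\beta/2)m$. Then Lemma \ref{lem-poly}(d) and (\ref{regime}) give $\log\|h_n\|_\gamma^2\le(1-\beta/2+o(1))\ell$. Since $\lambda\le Ce^{-\ell}$ and $m=O(\ell)$, the third assertion follows.
\end{proof}

\begin{proposition}\label{prop-kernel}
The set $\Gamma$ is compact. Put $J(z)=(2\pi)^{-d}\int_\Gamma e^{i\xi\cdot z}d\xi$. For every $z'\in\R^d$,
\[
 m^{-d}K_\lambda(z/m,z'/m)\,1_{m\X}(z)\ \longrightarrow\ J(z-z')/\omega(0)
\]
locally uniformly in $z$ and in $L_2(\R^d)$. Moreover, $\lambda\|K_\lambda(\cdot,z'/m)\|_\gamma^2=o(m^d)$.
\end{proposition}
\begin{proof}
Write $x'=z'/m$. Lemma \ref{lem-compact}, applied to arbitrary subsequences of $(m^dK_\lambda(x',x'))^{-1/2}K_\lambda(\cdot,x')$, shows that $K_\lambda(x',x')=O(m^d)$. Hence the lemma also applies to the real functions $f_n=m^{-d}K_\lambda(\cdot,x')$. Let $F$ be a subsequential limit of $F_n=f_n(\cdot/m)$. Along that subsequence, $F_n1_{m\X}\to F$ weakly in $L_2$. For $h_n$ from Lemma \ref{lem-test}, equation (\ref{repro}) reads
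\[
 h_n(x')=\int_{m\X}h_n(z/m)F_n(z)\,\omega(z/m)\,dz+m^d\lambda\langle h_n,f_n\rangle_\gamma .
\]
The last term tends to zero by the Cauchy--Schwarz inequality. The factor multiplying $F_n$ converges in $L_2$ by dominated convergence. Thus
\[
 e^{i\xi\cdot z'}\psi_\theta(z')=\omega(0)\int e^{i\xi\cdot z}\psi_\theta(z)F(z)\,dz .
\]
By continuity, this holds for all $\xi\in(1-\beta)\Gamma$ and $\theta<\theta_0$. It says that $u\mapsto e^{iu\cdot z'}$ and $u\mapsto\omega(0)\hat F(-u)$ have the same average over $\xi+[-\theta,\theta]^d$. By Lebesgue's differentiation theorem, and since $\beta$ is arbitrary, they agree almost everywhere on $\Gamma$. As $F\in L_2$, the set $\Gamma$ has finite volume. Being closed and convex with nonempty interior, it is compact. As $\hat F$ vanishes outside $\Gamma$, we obtain $F=J(\cdot-z')/\omega(0)$. The limit does not depend on the subsequence, so the whole sequence converges.

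Finally,
\[
 F_n(z')=\int_{m\X}F_n(z)^2\,\omega(z/m)\,dz+m^d\lambda\|f_n\|_\gamma^2 .
\]
The left side tends to $J(0)/\omega(0)$, which equals $\omega(0)\int F^2$ by Plancherel's theorem. By Fatou's lemma, the integral on the right has lower limit at least this large. So the penalty term tends to zero, and the norms of $F_n\,\omega(\cdot/m)^{1/2}1_{m\X}$ converge to the norm of their weak limit. This gives convergence in $L_2$.
\end{proof}

\subsection{Decay of the Equivalent Kernel and the Bias}

We return to the setting of Theorem \ref{thm-main}. By (\ref{tuning}), there are deterministic compact intervals $\Lambda_n$ which contain $\lD$ with probability tending to one, and on which $\lambda=n^{-a+o(1)}$ and $\lambda\le C/n$ hold uniformly. Under (S1), they can be chosen so that $n\lambda\|g_n\|_\gamma^2\le C$ as well. Proposition \ref{prop-kernel} applies, with $m=m_n$, to every sequence in these intervals. Hence it holds uniformly in $\lambda\in\Lambda_n$. Put
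\[
 \delta=(\gamma^{d/2}/n)^{1/2},\qquad\kappa=\gamma^{d/2}(\log n)^{2d},\qquad R=\gamma^{-1/2}(\log n)^2 ,
\]
and note that $\delta\le n^{-c}$. The symbol $O(n^{-\infty})$ means $O(n^{-A})$ for every $A$.

\begin{lemma}\label{lem-decay}
Uniformly in $\lambda\in\Lambda_n$ and $x,x'\in\X$, we have $|K_\lambda(x,x')|\le C\kappa$, and $K_\lambda(x,x')=O(n^{-\infty})$ if $|x-x'|\ge R$. Consequently,
\begin{equation}\label{lebesgue}
 \int|K_\lambda(\cdot,x)|\,d\mu\le C\big(R^dK_\lambda(x,x)\big)^{1/2}+O(n^{-\infty})\le C(\log n)^{2d}.
\end{equation}
\end{lemma}
\begin{proof}
Let $r=\min(1,\gamma^{-1/2})$. Lemma \ref{lem-poly}(a) and (\ref{taylor}) with $\nu=\lceil\log n\rceil$ give
\begin{equation}\label{nikolskii}
 |f(x)|\le C\kappa^{1/2}\|f1_{\B(x,r)}\|_\mu+O(n^{-\infty})\|f\|_\gamma\qquad(f\in H_\gamma,\ x\in\X).
\end{equation}
Since $\lambda\ge n^{-C}$, this proves $K_\lambda(x,x)\le C\kappa$, and hence the first assertion.

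On $L_2(\mu)$, we have $S_\lambda=I-(I+G)^{-1}$, where $G$ is the integral operator with kernel $k_\gamma/\lambda$. Let $\ell=\log(\lambda^{-1}\gamma^{-d/2})\asymp\log n$, let $u\in\R^d$ have length $\frac12\sqrt{\gamma/\ell}$, and let $M$ be multiplication by $e^{u\cdot x}$. The kernel of $MGM^{-1}$ is a function of $x-x'$ with Fourier transform
\[
 \chi(\xi)=\pi^{d/2}\exp\Big(\ell+\frac{|u|^2-|\xi|^2-2iu\cdot\xi}{4\gamma}\Big).
\]
For $|\xi|\le4\sqrt{\gamma\ell}$, the argument of $\chi$ is at most $1$ in absolute value, so $\operatorname{Re}\chi\ge0$. For all other $\xi$, we have $|\chi|\le Ce^{-3\ell}$. Hence, for real $f\in L_2(\mu)$ and large $n$,
\[
 \langle f,MGM^{-1}f\rangle_\mu=(2\pi)^{-d}\int\big|\widehat{f\omega1_\X}\big|^2\operatorname{Re}\chi\,d\xi\ \ge\ -\tfrac12\|f\|_\mu^2 .
\]
It follows that $\|M(I+G)^{-1}M^{-1}\|\le2$ and $\|MS_\lambda M^{-1}\|\le3$. Now let $|x-x'|\ge R$, and let $u$ point in the direction of $x-x'$. Since $|u|R\ge c(\log n)^{3/2}$,
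\[
 \big\|1_{\B(x,r)}S_\lambda1_{\B(x',r)}\big\|\le3e^{-|u|(R-2r)}=O(n^{-\infty}).
\]
Apply (\ref{nikolskii}) and (\ref{adjoint}) to $S_\lambda f$, where $\|f\|_\mu\le1$ and $f$ vanishes outside $\B(x',r)$. This gives $S_\lambda f(x)=O(n^{-\infty})$, that is, $\|K_\lambda(\cdot,x)1_{\B(x',r)}\|_\mu=O(n^{-\infty})$. Applying (\ref{nikolskii}) to $K_\lambda(\cdot,x)$ at $x'$ proves the second assertion. The Cauchy--Schwarz inequality on $\B(x,R)$ then gives (\ref{lebesgue}).
\end{proof}

\begin{lemma}\label{lem-bias}
Assume \textup{(S1)} or \textup{(S2)}. Uniformly in $\lambda\in\Lambda_n$, we have $\|b_\lambda\|_\infty\le\delta(\log n)^C$, and $b_\lambda(z/m)=o(\sqrt{m^d/n})$ for each fixed $z$.
\end{lemma}
\begin{proof}
For every $g\in H_\gamma$, equation (\ref{repro}) gives
\begin{equation}\label{biasdec}
 b_\lambda(x)=(S_\lambda-I)(f^*-g)(x)-\lambda\langle g,K_\lambda(\cdot,x)\rangle_\gamma .
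\end{equation}
Under (S1), take $g=g_n$. Then
\[
 \sqrt n\,|b_\lambda(x)|\le o(1)\big(1+K_\lambda(x,x)^{1/2}\big)+C\big(\lambda\|K_\lambda(\cdot,x)\|_\gamma^2\big)^{1/2}.
\]
The two assertions follow from Lemma \ref{lem-decay} and Proposition \ref{prop-kernel}.

Under (S2), extend $f^*$ to a compactly supported function in $C^s(\R^d)$. Take a real $\phi$ whose Fourier transform is smooth, compactly supported and equal to one near $0$. Then $\tilde g=f^**\gamma^{d/2}\phi(\sqrt\gamma\,\cdot)$ satisfies $\|f^*-\tilde g\|_\infty\le C\gamma^{-s/2}$. Since $\hat\phi(\xi)e^{|\xi|^2/4}$ is the Fourier transform of a Schwartz function, $\tilde g=\int k_\gamma(\cdot,x')u(x')\,dx'$ with $\sup|u|\le C\gamma^{d/2}$. For $x\in\X$, use (\ref{biasdec}) with
\[
 g=\int_{\B(x,2R)}k_\gamma(\cdot,x')\,u(x')\,dx' .
\]
We have $|g|\le C$ on $\R^d$ and $g-\tilde g=O(n^{-\infty})$ on $\B(x,R)$. Also, $\|g\|_\gamma^2=\int_{\B(x,2R)}ug\le C(\log n)^{2d}$.

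By Lemma \ref{lem-decay}, the first term in (\ref{biasdec}) is at most
\[
 C\gamma^{-s/2}\big(1+(R^dK_\lambda(x,x))^{1/2}\big)+O(n^{-\infty}).
\]
Condition (S2) says that $\gamma^{-s}\le(nR^d\log n)^{-1}$, and $Rm\to\infty$. So this term obeys both asserted bounds. The second term is at most $C(\lambda\kappa)^{1/2}\|g\|_\gamma\le\delta(\log n)^C$. For $x=z/m$ and large $n$, we have $\B(x,2R)\subset\X$ because $R\to0$. By (\ref{lebesgue}), the second term then has absolute value
\[
 \lambda\Big|\int_{\B(x,2R)}u(x')K_\lambda(x',x)\,dx'\Big|\le C\delta^2(\log n)^{2d}=o(\delta).
\]
Since $\delta=o(\sqrt{m^d/n})$, the proof is complete.
\end{proof}

\subsection{A Uniform Linear Representation}

\begin{lemma}\label{lem-ep}
Fix $A>0$, and let $\eta=\eta_n\in[1/n,t_0/2]$. Let $\mathcal T_n$ be a deterministic set of at most $n^{O(1)}$ bounded measurable functions on $\X$, each vanishing outside some ball of radius $R$. Put
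\[
 \mathcal C=\{f\in H_\gamma:\ \|f\|_\gamma\le n^A,\ \|f-f^*\|_\infty\le\eta\}.
\]
With probability tending to one,
\begin{multline*}
 \Big|\frac1n\sum_{i=1}^n(\zeta_i-\varepsilon_i)h(X_i)-2\langle f-f^*,h\rangle_\mu\Big|\\
 \le C\eta^2\int|h|\,d\mu+(\log n)^C\Big(\sqrt{\frac\eta n}\,\|h\|_\mu+\frac{\|h\|_\infty}n\Big)
\end{multline*}
for all $h\in\mathcal T_n$, all $f\in\mathcal C$ and all $\zeta_i\in\partial L(X_i,Y_i,f(X_i))$.
\end{lemma}
\begin{proof}
By passing to positive and negative parts, assume $h\ge0$. Apply (\ref{taylor}) with $\nu=\lceil e^5\log^4n\rceil$ on the ball belonging to $h$. On this ball, every $f\in\mathcal C$ is within $O(n^{-\infty})$ of a polynomial of degree at most $\nu$ which is bounded by $2n^A$. These polynomials lie in a space of dimension at most $(\nu+1)^d$. By the volume bound for covering numbers, there are at most $\exp((\log n)^C)$ functions $f_j\in\mathcal C$ such that every $f\in\mathcal C$ satisfies $|f-f_j|<1/n$ on the ball for some $j$.

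Put $t^\pm=f_j-f^*\pm1/n$, so that $|t^\pm|\le2\eta$. By monotonicity of the subdifferential, $(\zeta_i-\varepsilon_i)h(X_i)$ lies between the values of $W^\pm=\Delta_{t^\pm(X)}h(X)$ at $(X_i,Y_i)$. By (A3),
\[
 \big|\E W^\pm-2\langle f-f^*,h\rangle_\mu\big|\le C\eta^2\int|h|\,d\mu+C\|h\|_\infty/n .
\]
The increment $\Delta_t$ is bounded and has the sign of $t$. So (A3) also implies $\E[\Delta_t^2|X]\le C|t|$. Thus $|W^\pm|\le C\|h\|_\infty$ and $\E(W^\pm)^2\le C\eta\|h\|_\mu^2$. Bernstein's exponential inequality and a union bound over $h$, $j$ and the sign complete the proof.
\end{proof}

\begin{proposition}\label{prop-bahadur}
Assume \textup{(S1)} or \textup{(S2)}. With probability tending to one, all $\lambda\in\Lambda_n$ satisfy
\[
 \|f_{n,\lambda}-f^*\|_\infty\le\delta(\log n)^C,\qquad
 \|f_{n,\lambda}-f^*-b_\lambda-U_\lambda\|_\infty\le\delta^{3/2}(\log n)^C .
\]
\end{proposition}
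\begin{proof}
\textit{Part 1: Probability bounds.}
Let $\Sigma$ be the operator on $H_\gamma$ with $\langle\Sigma f,h\rangle_\gamma=\langle f,h\rangle_\mu$. Then $K_\lambda(x,x')=\langle k_\gamma(\cdot,x),(\Sigma+\lambda)^{-1}k_\gamma(\cdot,x')\rangle_\gamma$. This is Lipschitz in $(x,\lambda)\in\X\times\Lambda_n$ with constant $n^{O(1)}$. We work on the event $n^{-1}\sum|\varepsilon_i|\le\log n$, whose probability tends to one. For $f\in\mathcal C$, assumption (A3) gives $|\zeta_i-\varepsilon_i|\le C$. It therefore suffices to prove the following two bounds on a grid of $n^{O(1)}$ points $(x,\lambda)$.

By Lemma \ref{lem-decay}, $\|K_\lambda(\cdot,x)\|_\mu^2$ and $\|K_\lambda(\cdot,x)\|_\infty$ are at most $C\kappa$. By (A2), Bernstein's inequality and Lemma \ref{lem-bias}, there is a $C_1$ such that $\eta=\delta(\log n)^{C_1}$ satisfies
\begin{equation}\label{linear}
 \|b_\lambda\|_\infty+\|U_\lambda\|_\infty\le\eta/2\qquad\forall\,\lambda\in\Lambda_n
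\end{equation}
with probability tending to one. Next, apply Lemma \ref{lem-ep} with this $\eta$ to the functions $K_\lambda(\cdot,x)1_{\B(x,R)}$, and use Lemma \ref{lem-decay}. With probability tending to one,
\begin{equation}\label{remainder}
 \Big\|S_\lambda(f-f^*)-\frac1{2n}\sum_{i=1}^n(\zeta_i-\varepsilon_i)K_\lambda(\cdot,X_i)\Big\|_\infty\le\delta^{3/2}(\log n)^C
\end{equation}
for all $\lambda\in\Lambda_n$, all $f\in\mathcal C$ and all corresponding $\zeta_i$.

\textit{Part 2: A fixed point.}
Fix a sample in these events and a $\lambda\in\Lambda_n$. For $f\in\mathcal C$, let
\[
 \mathcal M(f)=\Big\{S_\lambda f-\frac1{2n}\sum_{i=1}^n\zeta_iK_\lambda(\cdot,X_i):\ \zeta_i\in\partial L(X_i,Y_i,f(X_i))\Big\}.
\]
If $g\in\mathcal M(f)$, then $g-f^*-b_\lambda-U_\lambda$ is exactly the function in (\ref{remainder}). Hence $\|g-f^*\|_\infty\le\eta$ for large $n$. By (\ref{adjoint}), $\lambda^{1/2}\|g\|_\gamma\le\|f\|_\mu+C\kappa^{1/2}\log n$. This bounds $\|g\|_\gamma$ by a power of $n$ which does not depend on $A$. So $\mathcal M(f)\subset\mathcal C$ if $A$ was chosen large enough.

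The set $\mathcal C$ is convex and contains $S_\lambda f^*$. It is compact for $\|\cdot\|_\infty$, because balls of $H_\gamma$ are weakly compact and equicontinuous. The map $\mathcal M$ has nonempty convex values and a closed graph. By Kakutani's fixed point theorem in the form of \cite{Glicksberg}, there is an $f\in\mathcal C$ with $f\in\mathcal M(f)$. Take the inner product $\langle\cdot,h\rangle_\mu+\lambda\langle\cdot,h\rangle_\gamma$ in this relation. By (\ref{repro}) and (\ref{adjoint}), the result is (\ref{kkt}). Hence $f=f_{n,\lambda}$, and both assertions follow.
\end{proof}

\subsection{Limit Laws and Optimality}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-main}}]
The properties of $\Gamma$ and the uniform error bound have been shown. By Lemma \ref{lem-bias} and Proposition \ref{prop-bahadur}, it remains to find the limit of $\sqrt{n/m^d}\,U_{\lD}(z/m)$.

First, the random parameter is removed. Fix $x=z/m$. Mercer's expansion $k_\gamma(x,x')=\sum_jt_je_j(x)e_j(x')$ in $L_2(\mu)$ gives
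\[
 K_\lambda(x,x')=\sum_j\frac{t_j}{t_j+\lambda}\,e_j(x)e_j(x').
\]
For $\lambda<\lambda'$ in $\Lambda_n$, the kernel $Q=K_\lambda-K_{\lambda'}$ has all its eigenvalues in $[0,1]$. Therefore $\|Q(\cdot,x)\|_\mu^2\le Q(x,x)$ and $\|Q(\cdot,x)\|_\infty^2\le C\kappa Q(x,x)$. Since $\kappa/n\to0$,
\[
 \E\big|\sqrt n\,(U_\lambda(x)-U_{\lambda'}(x))\big|^4\le C\big(K_\lambda(x,x)-K_{\lambda'}(x,x)\big)^2 .
\]
Use the continuous, strictly decreasing function $\lambda\mapsto K_\lambda(x,x)$ as the time parameter. With $\Lambda_n=[\lambda^-,\lambda^+]$, Kolmogorov's chaining bound and Proposition \ref{prop-kernel} yield
\[
 \E\sup_{\lambda\in\Lambda_n}\big|\sqrt n\,(U_\lambda(x)-U_{\lambda^+}(x))\big|^4
 \le C\big(K_{\lambda^-}(x,x)-K_{\lambda^+}(x,x)\big)^2=o(m^{2d}).
\]
So $\lD$ can be replaced by the deterministic value $\lambda=\lambda^+$.

The variables $\sqrt{n/m^d}\,U_\lambda(z/m)$ are sums of independent centered terms. The fourth moments of these terms add up to $O(\kappa/n)\to0$. By the $L_2$-convergence in Proposition \ref{prop-kernel}, the covariance at $z$ and $z'$ satisfies
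\begin{multline*}
 \frac1{4m^d}\int_\X\sigma^2(x)K_\lambda(x,z/m)K_\lambda(x,z'/m)\,p(x)\,dx\\
 \longrightarrow\ \frac{\sigma^2(0)p(0)}{4\omega(0)^2}\int J(u-z)J(u-z')\,du=v(0)J(z-z').
\end{multline*}
The same convergence shows that the $L_2$-mass of $m^{-d/2}K_\lambda(\cdot,x_0+z/m)$ concentrates at $x_0$. Hence covariances belonging to distinct interior points tend to zero. Lyapunov's theorem and the Cram\'er--Wold device finish the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-fixed}}]
Condition (S1) holds with $g_n=f^*$. We have $\tau=\infty$ and $m_n\sim a\log n/\log\log n$. It remains to show that $d!(2\pi)^{-d}\vol\Gamma_\infty(x)$ is a continuous density of the equilibrium measure on the interior of $\X$.

Let $\Pi_m$ be the reproducing kernel of the polynomials of degree at most $m$ in $L_2(\X,dx)$. For $\tau=\infty$, the proof of Lemma \ref{lem-compact} applies to such polynomials with squared norm $O(m^{-d})$. The functions $q^jN$ in the proof of Lemma \ref{lem-test} have degree at most $m$. Hence the proof of Proposition \ref{prop-kernel}, without the penalty terms, gives
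\[
 m^{-d}\,\Pi_m(x,x)\ \longrightarrow\ (2\pi)^{-d}\vol\Gamma_\infty(x)
\]
at every interior point. By Lemma \ref{lem-poly}(c), this convergence is locally bounded.

Theorem B of \cite{BBW} states the following. If a measure $\nu$ on a non-pluripolar compact set has the Bernstein--Markov property $\sup_x\Pi_m(x,x)=e^{o(m)}$, then $\binom{m+d}d^{-1}\Pi_m(x,x)\,\nu(dx)$ converges weakly to the equilibrium measure. The set $\X$ is non-pluripolar because it contains a real cube. Lebesgue measure on $\X$ has the required property by Lemma \ref{lem-poly}(a). As $\binom{m+d}d\sim m^d/d!$, this identifies the density.

For continuity, let $x$ range over a compact subset of the interior, and fix $\theta>0$. Let $(q,t,\xi)$ satisfy (\ref{peak}) at $x$. After passing to a power of $q$, we may assume $\theta t\ge2$. By Lemma \ref{lem-poly}(b), the polynomial $q\cdot(1-|\cdot-x|^2/D^2)^{\lceil\theta t\rceil}$ is bounded by one on $\X^\eta$, for some $\eta>0$ independent of $q$, $t$ and $x$. Its translates show that $\Gamma_\infty(x)\subset(1+3\theta)\Gamma_\infty(x')$ for interior points $x'$ with $|x-x'|\le\eta$. Exchanging $x$ and $x'$ proves continuity of the volume.
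\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-opt}}]
(a) Fix $M>0$ and an integer $l$. Put $e_0=f^*$, and choose $e_1,\dots,e_l\in H_\gamma$ which are orthonormal in $L_2(\mu)$ and orthogonal to $f^*$ in $H_\gamma$. As $R\to\infty$, Lemma \ref{lem-ep} applies to these functions, with $\eta=M/\sqrt n$. Suppose that some $f=f_{n,\lambda}$ satisfies $\|f-f^*\|_\gamma\le\eta$. On the event of that lemma, (\ref{kkt}) gives
\[
 2\lambda\langle f,e_j\rangle_\gamma+2\langle f-f^*,e_j\rangle_\mu+\frac1n\sum_{i=1}^n\varepsilon_ie_j(X_i)=o(n^{-1/2}),\qquad j=0,\dots,l,
\]
uniformly in such $\lambda$. Since $f^*\neq0$, the case $j=0$ implies $\lambda=O_P(n^{-1/2})$. For $j\ge1$, the first term is therefore $O_P(1/n)$. By Bessel's inequality,
\[
 \sum_{j=1}^l\Big(\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_ie_j(X_i)\Big)^2\le4M^2\mu(\X)+o_P(1).
\]
The left side converges in law to the squared length of a centered Gaussian vector in $\R^l$. Its covariance matrix is at least $c$ times the identity, with $c=\min(2\sigma^2/w)$. So the probability that such a $\lambda$ exists has upper limit at most $\Pr(c\chi_l^2\le4M^2\mu(\X))$. This tends to zero as $l\to\infty$.

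(b) In both models, the conditional law of $Y$ is an exponential family whose natural parameter is a fixed multiple of $f(x)$. Its Fisher information for $f(x)$ at $f^*$ is $I(x)=w(x)^2/\sigma^2(x)$. Let $m=\log n/\log\log n$ and $h_n=(nm^d)^{-1/2}K_{1/n}(\cdot,0)$. Proposition \ref{prop-kernel} gives
\[
 \|h_n\|_\gamma\to0,\qquad r_nh_n(0)\to\frac{J(0)}{\omega(0)},\qquad
 n\int_\X Ih_n^2\,p\,dx\to I_0:=\frac{I(0)p(0)J(0)}{\omega(0)^2}.
\]
In particular, $\|h_n\|_\infty\to0$. A second-order expansion of the log-likelihood and Lyapunov's theorem show that the experiments $(P^n_{f^*+th_n})_{t\in\R}$ are locally asymptotically normal with information $I_0$. For each $t$, the function $f^*+th_n$ eventually lies in any given ball around $f^*$. Apply the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vdVW} to the functional $f\mapsto f(0)$ and the loss $1\{|\cdot|>u\}$. It gives the asserted lower bound, with variance
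\[
 \frac{(J(0)/\omega(0))^2}{I_0}=v(0)J(0)=V .
\]

For the equality, note that the proof of Theorem \ref{thm-main} allows $P$ to depend on $n$. It only requires that $\|f^*\|_\infty$ stay bounded, that (A2), (A3) and (S1) hold with fixed constants, and that $p$, $w$ and $\sigma^2$ converge uniformly to positive limits. Every sequence in the ball $\|f-f^*\|_\gamma\le r$ has a subsequence which converges uniformly to some $f$ in this ball. In both models, these requirements hold along that subsequence. The limit law is then $\mathcal N(0,V_f)$, where $V_f$ is the variance under $P_f$. Finally, $V_f\to V$ uniformly on the ball as $r\downarrow0$.
\end{proof}

\end{document}
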